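# Analyticity and the Continuous-Time Limit of Closed-Loop Equilibria in N-Player Nonzero-Sum Multistage Games

Claude

*Autonomous unpublished manuscript*

We ask when the closed-loop (Markov perfect) equilibria of multistage games approximate a deterministic nonzero-sum differential game. The dynamics and running costs are real analytic and the terminal costs are smooth. We work near the terminal time and near a state where the Hamiltonians are strongly convex in the players' own controls, their static game has a unique, regular, interior equilibrium, and a matrix of cross effects between the players is nonsingular. For a scalar state, three properties are shown to be equivalent: the terminal costs are real analytic; every sufficiently fine partition of time gives a game with a continuous equilibrium; some selection of equilibria, continuous or not, converges uniformly to a continuous limit as the mesh tends to zero. This holds even when the differential game is well posed for smooth costs.

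In any dimension, analytic terminal costs give unique equilibria which converge at first order on a short time interval. With stages of equal length this fails in every Gevrey class of order greater than one and in much smaller non-analytic classes. For generic smooth terminal costs there is no continuous equilibrium for infinitely many numbers of stages.

## 1. INTRODUCTION

Multistage games and differential games are commonly treated as two descriptions of one conflict, the first tending to the second as the stages become short. Doležal [1] starts from this view when he carries the theory of Starr and Ho [2] over to discrete time. His maximum principle for closed-loop equilibria [1, Theorem 2] assumes continuously differentiable strategies, and its adjoint equation contains a term formed from the derivatives of the opponents' strategies. We show that this term decides whether the approximation is valid, and that it imposes a rigid condition on the data.

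For zero-sum games, passage to the limit along partitions with vanishing mesh is a standard way to construct the value [3], [4]. Less is known in the nonzero-sum case. Fudenberg and Levine [5] relate discrete and continuous time through approximate equilibria. De Frutos, Gatón and Novo [6] prove, on an infinite horizon, that discrete equilibria are approximate equilibria of the differential game. They assume that these equilibria exist and are Lipschitz uniformly in the step. Cacace, Cristiani and Falcone [7] study the discrete recursion numerically and observe both convergence and oscillation. Convergence of exact equilibria is proved by Höfer, Soner and Yılmaz [8] for finite state spaces, and by Desmettre [9] for time-inconsistent control of uniformly elliptic diffusions. Neither result covers a deterministic continuous state.

In continuous time, the Hamilton–Jacobi system of the game is generically ill posed when the state has dimension greater than one [10]. For a scalar state it is often strictly hyperbolic, and then smooth costs give smooth equilibria for a short time [10], [11]. One would expect the multistage games to converge at least in this case.

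Our main result, Theorem 2, shows that they do not. Under the regularity and nondegeneracy assumptions of Section 2, and for a scalar state, convergence along all fine partitions is equivalent to real analyticity of the terminal costs. So is the mere existence of continuous equilibria along all fine partitions. Theorem 1 gives the positive half in every dimension, locally near the terminal time. Theorem 3 shows, in every dimension and for stages of equal length, that the analytic class cannot be enlarged in the usual scales of smoothness.

The mechanism is as follows. A stage of backward induction uses up one derivative of the value functions. Read in the other direction, a stage of length $h$ returns one derivative at the price of a factor $1/h$. Every intermediate value function is itself a terminal cost, before which a stage of any small length can be inserted. Taking $h$ of order $1/m$ to estimate the $m$-th derivative produces the bound $C^m m!$.

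Several ideas come from elsewhere. Dahlquist [12] and Hayakawa [13] showed that unstable linear difference schemes can converge for analytic data. Theorem 1 is a nonlinear result of that kind, proved with Cauchy's majorants and the nested domains of the abstract Cauchy–Kovalevskaya theory [14]. The induction on shrinking domains in Theorem 2 is modelled on analytic regularity for elliptic equations [15]. Solvability of a *nonhyperbolic* Cauchy problem is known to force analyticity of the data in certain cases [16], whereas here the limiting problem may be strictly hyperbolic. To our knowledge, Theorems 2 and 3 are new.

Section 2 formulates the games and Section 3 analyses a single stage. Sections 4, 5 and 6 contain the three theorems. Section 7 gives examples.

## 2. FORMULATION OF THE GAMES

The state is $x\in\mathbb R^n$. Player $i=1,\dots,N$ chooses $u^i$ in a compact convex set $U^i\subset\mathbb R^{m_i}$, and $U=U^1\times\dots\times U^N$. Upper indices denote players, and gradients are rows. For states $|\cdot|$ is the Euclidean norm, and for other arrays it is the largest modulus of an entry. Closed balls are written $B(x,\rho)$. Smooth means $C^\infty$.

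Let $P=(t_0<\dots<t_K=T)$ be a partition, with $h_k=t_{k+1}-t_k$ and mesh $|P|=\max h_k$. The multistage game $\mathcal G(P)$ has dynamics and costs

$$x_{k+1}=x_k+h_kf(x_k,u_k,h_k),\qquad J_i=g^i(x_K)+\sum_{k=0}^{K-1}h_kL^i(x_k,u_k,h_k).\tag{2.1}$$

The corresponding differential game is

$$\dot x=f(x,u,0),\qquad J_i=g^i(x(T))+\int_{t_0}^T L^i(x,u,0)\,dt.\tag{2.2}$$

If $f$ and $L$ do not depend on $h$, then (2.1) is Euler's discretization of (2.2). Dependence on $h$ lets (2.1) also describe the exact differential game with controls held constant during each stage.

We work near a reference state, taken to be $x=0$.

**Assumption 1.** The functions $f$ and $L^i$ are real analytic in a neighbourhood of $\{0\}\times U\times\{0\}$. The functions $g^i$ are smooth in a neighbourhood of $0$.

Fix $c\ge1$ and $0<r_0<cT$ so that these properties and the bound $|f|<c$ hold for $|x|\le r_0$, $u\in U$, $0\le h\le r_0$. For $0<r\le r_0$ consider the cone

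$$D_r=\{(t,x): t\le T,\ |x|+c(T-t)\le r\}$$

and its sections $D_r(t)$. No play can leave this cone, so the game restricted to it is self-contained.

For a function $V=(V^1,\dots,V^N)$, let $\Gamma(x,h,V)$ be the static game on $U$ with costs

$$hL^i(x,u,h)+V^i(x+hf(x,u,h)).$$

We call $x+hf(x,u,h)$ the *next state*.

**Definition 1.** A *closed-loop equilibrium* of $\mathcal G(P)$ on $D_r$ consists of maps $\varphi_k:D_r(t_k)\to U$, one for each $k<K$ with nonempty section, with the following property. Put $V_K=g$. Then each $\varphi_k(x)$ is a Nash equilibrium of $\Gamma(x,h_k,V_{k+1})$, where $V_k(x)$ denotes the resulting vector of costs. The equilibrium is *continuous* if all $\varphi_k$ are continuous.

This is the closed-loop equilibrium of [1], required from every initial stage and state. It is also called a feedback or Markov perfect equilibrium [17]. An equilibrium on a larger region restricts to one on $D_r$, so our nonexistence statements also hold globally.

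Introduce the Hamiltonians

$$H^i(x,u,q,h)=L^i(x,u,h)+q^if(x,u,h),$$

where $q$ is the $N\times n$ matrix with rows $q^i$. Put $p=Dg(0)$.

**Assumption 2.**

(i) The Hessian of $H^i(0,u,p,0)$ with respect to $u^i$ is positive definite for all $u\in U$ and all $i$.

(ii) The static game with costs $H^i(0,\cdot,p,0)$ has exactly one Nash equilibrium $\bar u$, and $\bar u$ is interior to $U$.

(iii) The Jacobian of $u\mapsto(H^i_{u^i}(0,u,p,0))_{i=1}^N$ is nonsingular at $\bar u$.

By the implicit function theorem, for $(y,q,h)$ near $(0,p,0)$ the system

$$H^i_{u^i}(x,u,q,h)=0\quad(i=1,\dots,N),\qquad y=x+hf(x,u,h)\tag{2.3}$$

has a unique solution $(x,u)$ near $(0,\bar u)$, and this solution is analytic. Write $u=\psi(y,q,h)$. Let $b(y,q,h)$ and $\ell(y,q,h)$ be the values of $f$ and $L$ at the solution. Thus $x=y-hb$ and $|b|<c$.

**Definition 2.** For a row $\xi\in\mathbb R^n$, the *matrix of cross effects* $E(\xi)$ is the $N\times N$ matrix given by

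$$E(\xi)\omega=\frac{d}{ds}\Big|_{s=0}(\ell+pb)(0,\,p+s\,\omega\xi,\,0),\qquad\omega\in\mathbb R^N.$$

By (2.3), its entries are

$$E(\xi)_{ij}=\sum_{l\ne i}H^i_{u^l}\,\psi^l_{q^j}\,\xi^{\mathsf T}.\tag{2.4}$$

This is the coefficient of the additional term in the adjoint equation of [1, Theorem 2]. It vanishes in two-player zero-sum games and in games with a common cost.

**Assumption 3.** There is a $\xi$ with $\det E(\xi)\neq0$.

For $n=1$ we take $\xi=1$ and write $E$. Differentiating (2.3) shows that $\psi_{q^j}\xi^{\mathsf T}$, and hence column $j$ of $E(\xi)$, vanishes if $\xi f_{u^j}(0,\bar u,0)=0$. Assumption 3 therefore implies

$$\xi f_{u^j}(0,\bar u,0)\ne0,\qquad j=1,\dots,N.\tag{2.5}$$

Assumptions 2 and 3 involve $g$ only through $p$.

## 3. A SINGLE STAGE

Assumptions 1 and 2 are in force from now on. Compactness of $U$ and Assumption 2(ii) give the following fact.

**(S)** If the costs of a game on $U$ are uniformly close to $H^i(0,\cdot,p,0)$, then all its Nash equilibria are close to $\bar u$.

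Given $V$ and $h$, put

$$X(y)=y-hb(y,DV(y),h).$$

**Lemma 1.** There is $\eta>0$ such that the following holds for $|x|\le\eta$ and $0<h\le\eta$.

(i) Let $u$ be a Nash equilibrium of $\Gamma(x,h,V)$ with next state $y$. Suppose that $V$ is smooth near $y$ and $|DV(y)-p|\le\eta$. Then $u=\psi(y,DV(y),h)$ and $x=X(y)$. Moreover, for all $i$,

$$H^i_{u^iu^i}(x,u,DV(y),h)+h\,f_{u^i}^{\mathsf T}\,D^2V^i(y)\,f_{u^i}\ \text{ is positive semidefinite.}\tag{3.1}$$

(ii) Let $V$ be smooth on $B(x,ch)$, with $|DV-p|\le\eta$ and $h|D^2V|\le\eta$ there. Then $\Gamma(x,h,V)$ has exactly one Nash equilibrium. Its next state is the only $y\in B(x,ch)$ with $X(y)=x$, and $DX(y)$ is invertible.

*Proof.* (i) Put $q=DV(y)$. The first-order condition of player $i$ is

$$H^i_{u^i}(x,u,q,h)(\tilde u^i-u^i)\ge0\quad\text{for all }\tilde u^i\in U^i.$$

For small $\eta$, the function $H^i$ is convex in $u^i$. Hence $u$ is a Nash equilibrium of the game with costs $H^i(x,\cdot,q,h)$. By (S) it is near $\bar u$, so it is interior and solves (2.3). Condition (3.1) is the second-order condition at an interior minimum.

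(ii) After division by $h$, the Hessian of player $i$'s cost in $u^i$ is the matrix in (3.1), evaluated at an arbitrary $u\in U$ and its next state. For small $\eta$ it is positive definite. An equilibrium therefore exists [18], and (i) applies to every equilibrium. Since $DX=I+O(\eta)$ on the ball, $X$ is injective there. So $y$ is unique, and then so is $u$. ∎

In the situation of (i), the vector $W(x)$ of equilibrium costs satisfies

$$W(X(y))=V(y)+h\ell(y,DV(y),h).\tag{3.2}$$

If the hypotheses of (ii) hold for all $x$ in some set, the inverse function theorem shows that $W$ and the equilibrium control are smooth on that set.

**Lemma 2.** If $\varphi:B(y,ch)\to U$ is continuous, then $x+hf(x,\varphi(x),h)=y$ for some $x\in B(y,ch)$.

*Proof.* Apply Brouwer's theorem to $x\mapsto y-hf(x,\varphi(x),h)$. ∎

Now let $n=1$ and let Assumption 3 hold. Put $v=V'$ and $w=W'$, both columns in $\mathbb R^N$. Differentiation of (3.2) gives

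$$w(X)\,(1-hb_y-hb_qv')=v+h\ell_y+h\ell_qv'.$$

The matrix $\ell_q+wb_q$ equals $E$ at $(y,v,w,h)=(0,p,p,0)$. Near this point we can therefore solve for $v'$:

$$h\,v'(y)=G\big(y,v(y),w(X(y)),h\big),\tag{3.3}$$

where

$$G(y,v,w,h)=(\ell_q+wb_q)^{-1}\big[w-v-h(\ell_y+wb_y)\big].$$

The function $G$ is analytic near $(0,p,p,0)$, and there

$$|G|\le C_0(|w-v|+h).\tag{3.4}$$

Equation (3.3) is the closed-loop adjoint equation, solved for the term that distinguishes it from the open-loop one.

## 4. CONVERGENCE FOR ANALYTIC TERMINAL COSTS

**Theorem 1.** Let Assumptions 1 and 2 hold, with $n$ arbitrary, and let $g$ be real analytic at $0$. Then there are $r>0$ and $C$ such that the following conditions (a)–(c) are satisfied.

(a) For every partition $P$, the game $\mathcal G(P)$ has exactly one closed-loop equilibrium on $D_r$. It is analytic, and $|D^2V_k|\le C$.

(b) The system

$$\mathcal V^i_t+H^i(x,\varphi,D\mathcal V,0)=0,\qquad\varphi=\psi(x,D\mathcal V,0),\qquad\mathcal V(T,\cdot)=g\tag{4.1}$$

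has an analytic solution on $D_r$, and $\varphi$ is a feedback Nash equilibrium of (2.2) on $D_r$.

(c) For $k<K$ and $x\in D_r(t_k)$,

$$|V_k(x)-\mathcal V(t_k,x)|+|\varphi_k(x)-\varphi(t_k,x)|\le C|P|.$$

*Proof.* We label trajectories by their terminal state $a$. Put $Y_K(a)=a$ and $S_K(a)=g(a)$. With $q_k=DS_k(DY_k)^{-1}$, define

$$Y_k=Y_{k+1}-h_kb(Y_{k+1},q_{k+1},h_k),\qquad S_k=S_{k+1}+h_k\ell(Y_{k+1},q_{k+1},h_k).\tag{4.2}$$

For $\zeta_k=(Y_k-a,\ S_k-g(a))$ this recursion has the form

$$\zeta_k=\zeta_{k+1}+h_k\Phi(a,\zeta_{k+1},D\zeta_{k+1},h_k),\qquad\zeta_K=0,$$

where $\Phi$ is analytic at the origin. Put $s_k=T-t_k$.

*Uniform bounds.* Write $F\ll\hat F$ if each Taylor coefficient of $F$ is bounded in modulus by the corresponding coefficient of $\hat F$. By Cauchy's inequalities, one convergent series $\hat\Phi(a,\zeta,D\zeta)$ satisfies $\Phi(\cdot,h)\ll\hat\Phi$ for all small $h$. By the Cauchy–Kovalevskaya theorem, the problems

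$$\zeta_s=\Phi(a,\zeta,D\zeta,0),\qquad\hat\zeta_s=\hat\Phi(a,\hat\zeta,D\hat\zeta),\qquad\zeta(0,\cdot)=\hat\zeta(0,\cdot)=0$$

have convergent power series solutions, and the coefficients of $\hat\zeta$ are nonnegative.

Choose $s_*>0$ and a complex polydisc $\Delta_R$ about $a=0$ so small that all these series and their compositions converge absolutely, with room to spare, for $|s|\le s_*$ and $a\in\Delta_R$. The coefficients of $\hat\zeta(s,\cdot)$ are nondecreasing in $s\ge0$. Hence

$$\hat\zeta(s,\cdot)+h\hat\Phi\big(a,\hat\zeta(s,\cdot),D\hat\zeta(s,\cdot)\big)\ll\hat\zeta(s+h,\cdot)\qquad(s+h\le s_*).$$

By induction, $\zeta_k\ll\hat\zeta(s_k,\cdot)$ whenever $s_k\le s_*$. So $\zeta_k$ is holomorphic on $\Delta_R$, and

$$|\zeta_k|+|D\zeta_k|\le Cs_k\tag{4.3}$$

there, for every partition.

*The error.* The differences $e_k=\zeta_k-\zeta(s_k,\cdot)$ satisfy

$$e_k=e_{k+1}+h_k(\mathcal A_ke_{k+1}+\varrho_k),\qquad e_K=0.$$

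Here $|\varrho_k|\le C|P|$ on $\Delta_R$, and the $\mathcal A_k$ are linear first-order differential operators with uniformly bounded holomorphic coefficients. Therefore

$$e_k=\sum_{j\ge0}\ \sum_{k\le k_0<\dots<k_j<K}h_{k_0}\cdots h_{k_j}\,\mathcal A_{k_0}\cdots\mathcal A_{k_{j-1}}\varrho_{k_j}.$$

For fixed $j$, the products of step lengths add up to at most $s_k^{j+1}/(j+1)!$. Cauchy's estimate on $j$ nested polydiscs bounds the remaining factor on $\Delta_{R/2}$ by $C|P|(C'j)^j$. After decreasing $s_*$, the resulting series converges, and $|e_k|\le C|P|$ on $\Delta_{R/2}$. On a smaller polydisc the same bound holds for $De_k$.

*Return to the game.* Write $\zeta(s,a)=(Y(s,a)-a,\ S(s,a)-g(a))$. For small $s_*$, the maps $Y_k$ and $Y(s,\cdot)$ are close to the identity in $C^1$. They have analytic inverses on a fixed ball about $0$. Define

$$V_k=S_k\circ Y_k^{-1},\qquad\mathcal V(T-s,\cdot)=S(s,\cdot)\circ Y(s,\cdot)^{-1}.$$

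Then $|D^2V_k|\le C$, $DV_k(x)=p+O(|x|+s_k)$, and $V_k-\mathcal V(t_k,\cdot)=O(|P|)$ in $C^1$.

For small $r$, Lemma 1(ii) applies to $\Gamma(x,h_k,V_{k+1})$ at every $x\in D_r(t_k)$. By (4.2), the next state is $y=Y_{k+1}(Y_k^{-1}(x))$ and the equilibrium cost is $V_k(x)$. Backward induction gives (a). The formula $\varphi_k(x)=\psi(y,DV_{k+1}(y),h_k)$ gives (c).

Differentiating $\mathcal V(T-s,Y(s,a))=S(s,a)$ in $s$ gives (4.1). By convexity, $\varphi^i$ minimizes $H^i$ against the other components of $\varphi$. So if player $i$ alone deviates, the sum of $\mathcal V^i$ and the accumulated running cost of that player is nondecreasing along the play. Without deviation it is constant. This proves (b). ∎

## 5. NECESSITY OF ANALYTICITY

**Theorem 2.** Let $n=1$ and let Assumptions 1–3 hold. Then the following conditions (a)–(c) are equivalent.

(a) The terminal costs $g^1,\dots,g^N$ are real analytic at $0$.

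(b) There are $r,h_0>0$ such that, for every partition $P$ of $[0,T]$ with $|P|\le h_0$, the game $\mathcal G(P)$ has a continuous closed-loop equilibrium on $D_r$.

(c) There are $r,h_0>0$, a continuous map $\varphi:D_r\to U$, and for every partition $P$ of $[0,T]$ with $|P|\le h_0$ a closed-loop equilibrium $\varphi^P$ on $D_r$, not necessarily continuous, such that

$$\sup_{k<K,\ x\in D_r(t_k)}|\varphi^P_k(x)-\varphi(t_k,x)|\to0\qquad\text{as }|P|\to0.$$

Condition (b) contains no bound that is uniform in $P$. Condition (c) requires no regularity of the discrete strategies and no equilibrium property of their limit.

By Theorem 1, (a) implies both (b) and (c). For the rest of this section we assume (b) or (c), and we prove (a).

A *grid* $Q$ is a partition of an interval $[t,T]$. We allow the trivial grid with $t=T$. Write $(h,Q)$ for the grid obtained by inserting a stage of length $h$ before $Q$. A grid with steps at most $h'$ can be completed to a partition of $[0,T]$ with mesh at most $h'$. An equilibrium for that partition restricts to one for the grid.

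**Definition 3.** A function $V$ is *determined by* $Q$ on an open interval $I\subset D_r(t)$ if $V$ is smooth on $I$, and the value function at time $t$ of every closed-loop equilibrium of $\mathcal G(Q)$ on $D_r$ equals $V$ on $I$.

Conditions (b) and (c) are used only in the next lemma.

**Lemma 3.** For every $\varepsilon>0$ there is $0<\sigma\le\min(\varepsilon,r)$ with the following property. If $t\ge T-\sigma$ and $V$ is determined by a grid $Q$ of $[t,T]$ on $I\subset(-\sigma,\sigma)$, then $|V'-p|\le\varepsilon$ on $I$.

*Proof.* By (2.5), near $(0,\bar u,0)$ the equation $H^i_{u^i}=0$ determines $q^i$ as a continuous function of $(x,u,h)$. So there is a neighbourhood $\mathcal N$ of $(0,\bar u,0)$, in which $u$ is interior to $U$, with this property:

(∗) If $(x,u,h)\in\mathcal N$, if $u$ is a Nash equilibrium of $\Gamma(x,h,\tilde V)$, and if $\tilde V$ is differentiable at the next state $y$, then $|\tilde V'(y)-p|\le\varepsilon$.

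*Suppose (b) holds.* Take a small $h\le\min(1,\varepsilon,h_0,r/4c)$ and put $\sigma=h^2$. Choose a continuous equilibrium of $\mathcal G((h,Q))$. Let $\tilde V$ be its value function at time $t$, so that $\tilde V=V$ on $I$.

Velocities and running costs are bounded, so $|\tilde V-g|\le C\sigma$ on $D_r(t)$. For $|x|\le2ch$ it follows that

$$L^i(x,u,h)+\frac{\tilde V^i(x+hf(x,u,h))-g^i(x)}{h}=H^i(0,u,p,0)+O(h),$$

uniformly in $u$, in $Q$ and in the equilibrium chosen. By (S), if $h$ is small enough, the equilibrium control $u$ at each such $x$ satisfies $(x,u,h)\in\mathcal N$. By Lemma 2, every $y\in I$ is the next state of such an $x$. Now apply (∗).

*Suppose (c) holds.* Applying (S) at the last stage shows that $\varphi(T,0)=\bar u$. Hence, for a small $\sigma\le h_0$, we have $(x,\varphi_k^P(x),h_k)\in\mathcal N$ whenever $|P|\le\sigma$, $t_k\ge T-2\sigma$ and $|x|\le\sigma$.

Let $x\in I$. For small $h$, complete $(h,Q)$ to a partition $P$ with $|P|\le\sigma$. The next state $y_h$ of $(t-h,x)$ under $\varphi^P$ lies in $I$, and (∗) gives $|V'(y_h)-p|\le\varepsilon$. Let $h\to0$, so that $y_h\to x$. ∎

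Fix a small $\varepsilon\le\eta$ and the corresponding $\sigma$. Put

$$d(t,x)=\sigma-2c(T-t)-|x|,\qquad I(t)=\{x:d(t,x)>0\}.$$

If $|x-y|\le ch$, then

$$d(t,y)-3ch\ \le\ d(t-h,x)\ \le\ d(t,y)-ch.\tag{5.1}$$

The next lemma shows that in the triangle $d>0$ backward induction is single-valued and smooth for all grids at once.

**Lemma 4.** Let $C_1=18cC_0$ and let $\varepsilon$ be small enough. For every grid $Q$ of $[t,T]$ with $I(t)\neq\emptyset$ there is a function $V^Q$, smooth on the closure of $I(t)$ and determined by $Q$ on $I(t)$, such that

$$|(V^Q)'-p|\le\varepsilon,\qquad d(t,\cdot)\,|(V^Q)''|\le C_1\varepsilon.\tag{5.2}$$

If $I(t-h)\ne\emptyset$, then $V^{(h,Q)}$ is obtained from $V^Q$ by Lemma 1(ii).

*Proof.* We use induction on the number of stages. For the trivial grid, $g$ is smooth and determined. Suppose that $V=V^Q$ is smooth on the closure of $I(t)$ and determined on $I(t)$. We prove (5.2) for $V$ and then construct $V^{(h,Q)}$.

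The first bound in (5.2) is Lemma 3. For the second, let $M=\max d(t,\cdot)|V''|$. We may suppose $M>0$. Let the maximum be attained at $y_0$, and put

$$d_0=d(t,y_0),\qquad h=d_0\min\Big\{\frac1{6c},\frac{\eta}{2M}\Big\}.$$

If $|x-y_0|<ch$, then $d(t,\cdot)\ge d_0/2$ on $B(x,ch)$, so $h|V''|\le\eta$ on this ball. By Lemma 1(ii), the resulting function $W$ is determined by $(h,Q)$ on the interval $|x-y_0|<ch$. This interval contains $X(y_0)$, and by (5.1) it lies in $I(t-h)$.

Lemma 3, applied to the grid $(h,Q)$, gives $|W'(X(y_0))-p|\le\varepsilon$. Since $h\le\sigma\le\varepsilon$, equations (3.3) and (3.4) give

$$\min\Big\{\frac M{6c},\frac\eta2\Big\}=h|V''(y_0)|\le3C_0\varepsilon.$$

If $6C_0\varepsilon<\eta$, this forces $M\le C_1\varepsilon$.

Now let $h$ be any step with $I(t-h)\ne\emptyset$, and let $x$ lie in the closure of $I(t-h)$. By (5.1), $d(t,\cdot)\ge ch$ on $B(x,ch)$. Hence $h|V''|\le C_1\varepsilon/c\le\eta$ on this ball, for small $\varepsilon$. Lemma 1(ii) now yields $V^{(h,Q)}$, smooth on the closure of $I(t-h)$ and determined on $I(t-h)$. ∎

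To estimate higher derivatives we use a norm on truncated Taylor series. Let $F$ be smooth near $z=0$, with Taylor coefficients $F_j$. For $m\ge1$ and $\rho>0$ put

$$\|F\|=16\max_{0\le j\le m}(j+1)^2|F_j|\rho^j.$$

**Lemma 5.** The following statements hold, with constants independent of $m$ and $\rho$.

(i) For scalar functions, $\|F\tilde F\|\le\|F\|\,\|\tilde F\|$.

(ii) Let $\Theta$ be analytic at $\bar z$. There are $\delta_0>0$ and $C$ such that

$$\|\Theta(z_0+F)-\Theta(z_0)\|\le C\|F\|$$

whenever $|z_0-\bar z|\le\delta_0$, $F(0)=0$ and $\|F\|\le\delta_0$.

(iii) If $\chi$ is scalar and $\chi(0)=0$, then $\|F(z+\chi(z))\|\le\|F\|\exp(m\|\chi\|/\rho)$.

*Proof.* Statement (i) follows from

$$\sum_{i=0}^j\frac{(j+1)^2}{(i+1)^2(j-i+1)^2}\le8\sum_{i\ge1}\frac1{i^2}<16.$$

For (ii), expand $\Theta$ about $z_0$ and use (i) with Cauchy's inequalities.

For (iii), we may replace $F$ by its Taylor polynomial of degree $m$. For polynomials of degree at most $m$ we have $\|F'\|\le(m/\rho)\|F\|$. Now apply (i) to $F(z+\chi)=\sum_kF^{(k)}(z)\chi^k/k!$. ∎

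*Proof of Theorem 2.* Let $C_2$ and $C_3$ be the constants of Lemma 5(ii) for $b$ at $(0,p,0)$ and for $G$ at $(0,p,p,0)$. Let $\delta_0$ serve for both. Choose, in this order,

$$\kappa=\frac1{81cC_3},\qquad\delta=\min\Big\{\frac\kappa{C_2},\frac{\delta_0}6\Big\},$$

and then $\varepsilon\le\delta_0$ so small that Lemma 4 holds and $64\kappa\varepsilon\max(1,C_1)\le\delta$.

We claim that for every grid $Q$ of $[t,T]$, every $y_0\in I(t)$ and every $j\ge1$, the Taylor coefficients $v_j$ of $v=(V^Q)'$ at $y_0$ satisfy

$$16(j+1)^2\,|v_j|\,\big(\kappa\,d(t,y_0)\big)^j\le\delta.\tag{5.3}$$

For $j=1$ this follows from (5.2). Suppose it holds for all $j\le m$, for all grids and all points. Fix $Q$ and $y_0$, and put

$$d=d(t,y_0),\qquad\rho=\kappa d,\qquad h=\frac d{6cm}.$$

Let $x_0=X(y_0)$ and $w=(V^{(h,Q)})'$. By (5.1),

$$d(t-h,x_0)\ge d\Big(1-\frac1{2m}\Big).$$

We have $(1-1/2m)^{-m}\le2$. The induction hypothesis, applied to both $Q$ and $(h,Q)$, therefore gives

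$$\|v(y_0+z)-v(y_0)\|\le\delta,\qquad\|w(x_0+z)-w(x_0)\|\le2\delta.$$

Also $\|z\|=64\rho\le\delta$.

Write $X(y_0+z)=x_0+z+\chi(z)$. Then $\chi$ is $-h$ times the increment of $b(y,v(y),h)$. By Lemma 5(ii), $\|\chi\|\le C_2h\delta$, so

$$\frac{m\|\chi\|}\rho\le\frac{C_2\delta}{6c\kappa}\le1.$$

By Lemma 5(iii),

$$\|w(X(y_0+z))-w(x_0)\|\le6\delta.$$

By Lemma 5(ii) again, the increment of the right-hand side of (3.3) has norm at most $6C_3\delta$. The coefficient of $z^m$ on the left-hand side of (3.3) is $(m+1)h\,v_{m+1}$. Consequently

$$16(m+2)^2|v_{m+1}|\rho^{m+1}\le\Big(\frac{m+2}{m+1}\Big)^2\frac{\rho}{(m+1)h}\,6C_3\delta\le\frac94\cdot6c\kappa\cdot6C_3\delta=\delta.$$

This proves (5.3) for all $j$.

For the trivial grid, (5.3) gives

$$|g^{(j+1)}(y)|\le\delta\,j!\,\big(\kappa(\sigma-|y|)\big)^{-j}\qquad(|y|<\sigma,\ j\ge1).$$

Hence $g$ is real analytic on $(-\sigma,\sigma)$. ∎

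## 6. STAGES OF EQUAL LENGTH AND A VECTOR STATE

The proof of Theorem 2 uses stages of different lengths and a scalar state. We now show that the failure of the approximation depends on neither feature. Let $P_K$ be the partition of $[0,T]$ into $K$ equal stages.

**Definition 4.** Terminal costs are *obstructed* if, for every $0<r\le r_0$, there are infinitely many $K$ for which $\mathcal G(P_K)$ has no continuous closed-loop equilibrium on $D_r$.

Let $M_0,M_1,\dots$ be positive numbers with

$$(M_j/j!)^{1/j}\to\infty,\tag{6.1}$$

and put $\|\gamma\|_M=\sup_{j,x}|D^j\gamma(x)|/M_j$. The analytic class corresponds to $M_j=C^jj!$. Condition (6.1) admits all Gevrey classes of order greater than one. It also admits quasi-analytic classes such as $M_j=j!\log^j(j+2)$.

**Theorem 3.** Let Assumptions 1–3 hold, with $n$ arbitrary.

(a) Let $g$ be real analytic at $0$, let (6.1) hold, and let $\theta>0$. Then there is a smooth $\gamma:\mathbb R^n\to\mathbb R^N$ with $D\gamma(0)=0$ and $\|\gamma\|_M\le\theta$ such that $g+\gamma$ is obstructed.

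(b) Among the smooth terminal costs on $B(0,r_0)$ with gradient $p$ at $0$, the obstructed ones form a residual set in the $C^\infty$ topology.

Fix $\xi$ as in Assumption 3, with entries of modulus at most $1$.

**Lemma 6.** Let $g$ be analytic at $0$ and let $0<r\le r_0$. There are $\tau,\nu>0$ such that the following holds for all large $K$, with $m=\lfloor\tau K/T\rfloor$. There is $\omega\in\mathbb R^N$ with $|\omega|=1$ such that, if the derivatives of order at most $m$ of a smooth $\tilde g$ at $0$ are equal, or close enough, to those of

$$g(x)+3^{-m}\,\omega\,\sin^m(\nu\,\xi x),\tag{6.2}$$

then $\mathcal G(P_K)$ with terminal costs $\tilde g$ has no continuous closed-loop equilibrium on $D_r$.

*Proof.* Let $\tau\le\min(1,r/3c)$ be small, and put $h=T/K$. For large $K$ we have $m\ge3$ and $\tau/2\le mh\le\tau$. In this proof we count stages backwards from $T$.

For $0\le l<m$, let $V_l$ be the value function for $g$ constructed in Theorem 1, with $l$ stages remaining. Let $X_l$ be the map $X$ formed with $V_l$. Put

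$$x_0=0,\qquad x_{l+1}=X_l(x_l),\qquad\xi_0=\xi,\qquad\xi_{l+1}=\xi_l\,DX_l(x_l)^{-1}.$$

Define matrices $E_l$ by

$$E_l\omega=\big(\ell_q+DV_{l+1}(x_{l+1})\,b_q\big)[\omega\xi_l],$$

where $\ell_q$ and $b_q$ are evaluated at $(x_l,DV_l(x_l),h)$ and applied to the increment $\omega\xi_l$ of $q$.

The composition of $X_0,\dots,X_{l-1}$ is the map $Y_{K-l}$ of (4.2). So (4.3) gives, uniformly in $K$ and $l$,

$$x_l=O(\tau),\quad DV_l(x_l)=p+O(\tau),\quad\xi_l=\xi+O(\tau),\quad E_l=E(\xi)+O(\tau).$$

Fix $\tau$ so small that Lemma 1(i) applies near all $x_l$, and that $|E_l\omega|\ge\alpha|\omega|$ for all $\omega$, with a constant $0<\alpha\le1$. Put

$$\nu=\frac{36}{\tau\alpha},\qquad A=m!\,(\nu/3)^m,\qquad\omega_0=\omega,\qquad\omega_{l+1}=E_l\omega_l.$$

Choose $\omega=\pm(1,0,\dots,0)^{\mathsf T}$, with the sign such that $\omega_{m-2}^i\le-\alpha^m$ for some player $i$.

First let $\tilde g$ agree with (6.2) up to order $m$ at $0$. Suppose that a continuous equilibrium exists, with value functions $\tilde V_l$. We claim that, for $0\le l\le m-2$, the function $\tilde V_l$ is smooth near $x_l$ and

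$$(\tilde V_l-V_l)(x_l+z)=Ah^l\,\omega_l\,\frac{(\xi_lz)^{m-l}}{(m-l)!}+O(|z|^{m-l+1}).\tag{6.3}$$

For $l=0$ this is (6.2). Assume it for some $l$ with $\mu=m-l\ge3$.

By Lemma 2, every $y$ near $x_l$ is the next state of some $x$ in the cone. By Lemma 1(i), $x=\tilde X_l(y)$, where $\tilde X_l$ is formed with $\tilde V_l$. So (3.2) holds for $\tilde V_l$, $\tilde V_{l+1}$ and all $y$ near $x_l$. Since $\mu\ge3$, the maps $\tilde X_l$ and $X_l$ have the same value and the same invertible derivative at $x_l$. Hence $\tilde V_{l+1}$ is smooth near $x_{l+1}$.

Put $y=x_l+z$ and $\Delta q=(D\tilde V_l-DV_l)(y)$. Then

$$\Delta q=Ah^l\,\omega_l\xi_l\,\frac{(\xi_lz)^{\mu-1}}{(\mu-1)!}+O(|z|^\mu),\qquad\tilde X_l(y)-X_l(y)=-hb_q[\Delta q]+O(|z|^\mu).$$

Subtracting the two versions of (3.2) gives

$$(\tilde V_{l+1}-V_{l+1})(\tilde X_l(y))=h\big(\ell_q+DV_{l+1}(x_{l+1})b_q\big)[\Delta q]+O(|z|^\mu).$$

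As $\tilde X_l(y)=x_{l+1}+DX_l(x_l)z+O(|z|^2)$, this is (6.3) for $l+1$.

For $l=m-2$, equation (6.3) says that $D\tilde V_l(x_l)=DV_l(x_l)$ and

$$D^2\tilde V^i_l(x_l)=D^2V^i_l(x_l)+Ah^{m-2}\,\omega^i_l\,\xi_l^{\mathsf T}\xi_l.$$

By Lemma 2, $x_l$ is again a next state, so (3.1) must hold there. The matrices $H^i_{u^iu^i}$ and $D^2V_l^i$ are bounded independently of $K$. By (2.5), the row $\xi_lf_{u^i}$ is bounded away from zero, provided $\tau$ was chosen small. Hence (3.1) requires $Ah^{m-1}\alpha^m\le C$, with $C$ independent of $K$. But $m!\ge(m/3)^m$ and $\tau/2m\le h\le1$, so

$$Ah^{m-1}\alpha^m\ge\Big(\frac{\nu\tau\alpha}{18}\Big)^m=2^m.$$

This is a contradiction for large $K$.

Finally, fix such a $K$. Through (3.2), the points of the trajectory ending at $0$ and the first two derivatives of $\tilde V_l$ at them, for $l\le m-2$, depend continuously on the derivatives of $\tilde g$ at $0$ of order at most $m$. The conditions used above were closeness of the gradients to $p$, invertibility of $D\tilde X_l$, and failure of (3.1). All three are open conditions. So the contradiction persists when the derivatives of $\tilde g$ are only close to those of (6.2). ∎

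*Proof of Theorem 3.* Let $\gamma_m$ be the perturbation in (6.2). The function $\sin^m\vartheta$ is a combination of exponentials $e^{ik\vartheta}$ with $|k|\le m$, and the moduli of the coefficients add up to $1$. Hence

$$|D^j\gamma_m|\le3^{-m}(m\nu)^j\le(e/3)^m\,\nu^jj!.$$

By (6.1), $\sup_j\nu^jj!/M_j$ is finite. So $\|\gamma_m\|_M\to0$ as $K\to\infty$ with $\nu$ fixed. In particular, $\gamma_m\to0$ in $C^\infty$.

(a) Construct $\gamma^{(1)},\gamma^{(2)},\dots$ in turn. At step $j$, apply Lemma 6 with $r=r_0/j$ to the analytic costs $g+\gamma^{(1)}+\dots+\gamma^{(j-1)}$. Take $K_j>K_{j-1}$ so large that the order $m$ exceeds all earlier orders and $\|\gamma^{(j)}\|_M\le2^{-j}\theta$. Put $\gamma=\sum_j\gamma^{(j)}$.

The later terms do not alter the derivatives at $0$ which were used at step $j$. So, for $g+\gamma$, the game $\mathcal G(P_{K_j})$ has no continuous equilibrium on $D_{r_0/j}$, and hence none on any larger cone.

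(b) Let $\mathcal O_j$ be the interior of the set of costs for which some $\mathcal G(P_K)$ with $K\ge j$ has no continuous equilibrium on $D_{r_0/j}$. Polynomials with gradient $p$ at $0$ are dense in our space. By Lemma 6, each of them is a limit of points of $\mathcal O_j$. Thus $\mathcal O_j$ is open and dense, and every element of $\bigcap_j\mathcal O_j$ is obstructed. ∎

## 7. ILLUSTRATIVE EXAMPLES

**Example 1.** Let

$$f=u^1+\dots+u^N,\qquad L^i=\tfrac12|u^i|^2,\qquad N\ge2,$$

where $U^i\subset\mathbb R^n$ is a ball about the origin containing $-(p^i)^{\mathsf T}$ in its interior. Assumptions 1 and 2 hold for smooth $g$, and $\psi^i=-(q^i)^{\mathsf T}$. The matrix $E(\xi)$ has zero diagonal, and the other entries of row $i$ equal $-p^i\xi^{\mathsf T}$. Hence

$$\det E(\xi)=-(N-1)\prod_{i=1}^Np^i\xi^{\mathsf T}.$$

So Assumption 3 holds exactly when no player's terminal cost is stationary at the reference state. In this game (2.1) integrates (2.2) exactly for piecewise constant controls. The failures described by Theorems 2 and 3 therefore owe nothing to errors of numerical integration.

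**Example 2.** In Example 1 take $n=1$, $N=2$ and $U^i=[-2,2]$, with

$$g^1(x)=\tfrac12(1+x)^2+\theta e^{-1/x^2},\qquad g^2(x)=\tfrac12(1+x)^2.$$

For $\theta=0$ this is Example 1 of [1] near the state $1$, with the stage length made explicit and inactive control bounds added.

System (4.1) becomes

$$\mathcal V^i_t=\tfrac12(\mathcal V^i_x)^2+\mathcal V^1_x\mathcal V^2_x.$$

The system for $q=\mathcal V_x$ has a coefficient matrix with eigenvalues $q^1+q^2\pm\sqrt{q^1q^2}$. It is strictly hyperbolic near $p=(1,1)^{\mathsf T}$. So for every $\theta$ it has a smooth local solution [19], and the differential game has a smooth feedback equilibrium near $(T,0)$.

For $\theta=0$ the multistage equilibria converge to it, by Theorem 1. For every $\theta\ne0$, however small, Theorem 2 gives two conclusions on each cone $D_r$. There are arbitrarily fine partitions with no continuous equilibrium. No selection of equilibria converges uniformly to a continuous limit as the mesh tends to zero.

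A linear computation, which is not used in the proofs, explains the threshold. Linearize (3.2) about the affine costs $px$. Up to a phase, one stage multiplies a perturbation $\omega e^{ikx}$ by $I+ikhE$, whose eigenvalues here are $1\pm ikh$. Over $K$ equal stages the amplitude is multiplied by

$$(1+k^2T^2/K^2)^{K/2}.$$

This factor tends to $1$ for each fixed frequency $k$, but it is about $2^{kT/2}$ when $K$ is near $kT$. Only exponentially decaying Fourier coefficients withstand all values of $K$.

## 8. CONCLUDING REMARKS

For a scalar state and under Assumptions 1–3, we have characterized when closed-loop equilibria of multistage games approximate the differential game near the terminal time. The condition is analyticity of the terminal costs, and well-posedness of the differential game plays no part in it. In particular, the differentiability assumed in the closed-loop maximum principle of [1] is far from a routine hypothesis. When it is required at all states of the cone and for all fine partitions, it is equivalent to analyticity.

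The results have definite limits. Theorem 1 concerns a short horizon. For equal stages alone, or for a vector state, Theorem 3 shows that the analytic class is optimal in the sense of (6.1), but it does not show that each individual non-analytic cost fails. Discontinuous equilibria may exist for non-analytic costs. For a scalar state, Theorem 2 excludes their uniform convergence to a continuous limit along all fine partitions, but it leaves open convergence in weaker senses, such as convergence of the costs alone.
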